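\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bO}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Convergence of the Whole Sequence of Multiplicative Updates for Bi-orthogonal Nonnegative Matrix Tri-Factorization}
\author{Claude}
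\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of multiplicative updates for BNMtF}
\institute{}
\maketitle

\begin{abstract}
A multiplicative algorithm for penalized bi-orthogonal nonnegative matrix tri-factorization is presented. It uses no line search and no positive floor on the entries. From every positive starting point, and with no boundedness assumption, both outer factors and every rank-one term converge at least at a polynomial rate. Their limits give a stationary point unless the middle factor tends to infinity, and they always give a stationary point of an extended problem. The exception is unavoidable for descent methods: we exhibit a level set with no stationary point, which contradicts the convergence theorem of Mirzal \cite{Mirzal} as stated. We also prove a corrected and stronger form of that theorem. The same technique shows that the unmodified Lee--Seung algorithm for the Frobenius norm converges to a stationary point, up to the diagonal scaling of its factors.
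\end{abstract}

\section{Introduction}\label{intro}

Nonnegative matrix factorization (NMF) approximates a data matrix $\bA\in\RR_+^{M\times N}$ by a product of $\bB\in\RR_+^{M\times R}$ and $\bC\in\RR_+^{R\times N}$, most often through the problem
\begin{equation}
\min_{\bB,\bC}\;\frac12\|\bA-\bB\bC\|^2\quad\mathrm{s.t.}\quad\bB\succeq\bO,\;\bC\succeq\bO. \label{nmf}
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm and $\succeq$ is the entrywise order. The best known method for it is the multiplicative update rules (MUR) of Lee and Seung \cite{Lee}. To cluster the rows and columns of $\bA$ together, Ding et al.~\cite{Ding} introduced bi-orthogonal nonnegative matrix tri-factorization (BNMtF). Mirzal \cite{Mirzal} replaced its orthogonality constraints by penalties and, following Lin \cite{Lin}, proposed additive update rules (AUR) with backtracking. The main result of \cite{Mirzal}, given in its theorems 8--10, asserts that the objective does not increase, that the iterates have a limit point, and that every limit point is stationary.

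Other guarantees are mainly of two kinds. The first concerns limit points of multiplicative rules after a modification: Lin's safeguards \cite{Lin}, a positive floor on the entries \cite{Hibi,Takahashi,Hood}, or regularization \cite{Zhao}. The second gives convergence of the whole sequence through the {\L}ojasiewicz inequality, provided that the iterates are bounded. It covers proximal methods \cite{Bolte}, including Bregman methods for orthogonal NMF and symmetric tri-factorization \cite{Ahookhosh1,Ahookhosh2}, and a joint multiplicative scheme with a positive floor \cite{Leplat}. For Bregman proximal methods with kernels such as the entropy, convergence of the iterates has recently been obtained from a scaled Kurdyka--{\L}ojasiewicz property, introduced by Chen and So and extended by Chen, Fan and So \cite{Chen}. These results do not cover rules without a floor whose denominators may tend to zero and whose iterates may be unbounded. To our knowledge, the question raised in \cite{Lin}, whether the unmodified Lee--Seung rules converge to a stationary point, has remained open.

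In this paper we prove convergence of the whole sequence with neither a floor nor a boundedness assumption. Section \ref{bnmtf} shows that boundedness can fail in BNMtF, and corrects and strengthens the result of \cite{Mirzal}. Section \ref{convergent} contains the main result, theorem \ref{main}. Section \ref{standard} answers the question on the Lee--Seung rules, up to diagonal scaling. All proofs are in the appendix.

\section{Bi-orthogonal nonnegative matrix tri-factorization}\label{bnmtf}

Throughout, $\bA\ne\bO$ and $\alpha,\beta>0$. The problem is to minimize
\begin{equation}
J(\bB,\bS,\bC)=\frac12\|\bA-\bB\bS\bC\|^2+\frac\alpha4\|\bC\bC^T-\bI\|^2+\frac\beta4\|\bB^T\bB-\bI\|^2 \label{J}
\end{equation}
over $\bB\in\RR_+^{M\times P}$, $\bS\in\RR_+^{P\times Q}$ and $\bC\in\RR_+^{Q\times N}$. We do not require $P=Q$. The weights are printed as $\alpha/2$ and $\beta/2$ in \cite{Mirzal}, but the gradients and update rules there belong to eq.~\ref{J}. We write $\bb_p$ for the $p$-th column of $\bB$ and $\bc_q$ for the $q$-th \emph{row} of $\bC$.

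Up to a constant, $J=J^+-J^-$, where
\begin{align*}
J^+&=\tfrac12\|\bB\bS\bC\|^2+\tfrac\alpha4\|\bC\bC^T\|^2+\tfrac\beta4\|\bB^T\bB\|^2,\\
J^-&=\mathrm{tr}\,(\bA^T\bB\bS\bC)+\tfrac\alpha2\|\bC\|^2+\tfrac\beta2\|\bB\|^2
\end{align*}
are polynomials with nonnegative coefficients. The gradients split accordingly:
\begin{align*}
\nabla_{\bB}J&=(\bB\bS\bC\bC^T\bS^T+\beta\bB\bB^T\bB)-(\bA\bC^T\bS^T+\beta\bB),\\
\nabla_{\bC}J&=(\bS^T\bB^T\bB\bS\bC+\alpha\bC\bC^T\bC)-(\bS^T\bB^T\bA+\alpha\bC),\\
\nabla_{\bS}J&=\bB^T\bB\bS\bC\bC^T-\bB^T\bA\bC^T.
\end{align*}
A point $\bx$ is \emph{stationary} for a function $f$ on a nonnegative orthant if it satisfies the Karush--Kuhn--Tucker (KKT) conditions
\begin{equation}
\bx\succeq\bO,\qquad\nabla f(\bx)\succeq\bO,\qquad\bx\odot\nabla f(\bx)=\bO, \label{kkt}
\end{equation}
where $\odot$ is the entrywise product.

The penalties keep $\bB$ and $\bC$ bounded on every level set of $J$. In \cite[theorem 10]{Mirzal} it is argued that $\bS$ stays bounded too, because an unbounded $s_{pq}$ would force $\bb_p$ or $\bc_q$ to be zero. In fact it only forces $\|\bb_p\|\|\bc_q\|$ to approach zero. The next theorem shows that this gap cannot be closed.

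\begin{theorem}\label{counter}
Let $P=Q=3$ and $\bA=\kappa\bA_0$, where
\[
\bA_0^T=\begin{bmatrix}1&0&0&4&1\\0&1&0&1&4\\0&0&1&2&2\end{bmatrix}.
\]
There is $\eta>0$ such that, for all $\kappa,\alpha,\beta>0$, every stationary point of $J$ satisfies $\|\bA-\bB\bS\bC\|>\kappa\eta$. For fixed $\alpha,\beta$ and large $\kappa$, the set $\Omega$ of positive points with $J<\kappa^2\eta^2/2$ is open and nonempty. Then $J$ has no minimizer, and no feasible sequence that starts in $\Omega$ and has nonincreasing $J$ has a stationary limit point.
\end{theorem}

Thus no algorithm has, for all inputs, the three properties asserted in \cite{Mirzal}. Since $\eta$ does not depend on $\alpha$ and $\beta$, this holds under either convention for the weights.

Algorithm \ref{aur} is the AUR algorithm \cite[algorithm 4]{Mirzal} with one change: its acceptance test has a parameter $\gamma>0$, where the original has $\gamma=0$.

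\begin{algorithm}
\caption{The AUR algorithm with a sufficient decrease test.}\label{aur}
\begin{algorithmic}
\STATE Choose $\bx=(\bB,\bS,\bC)\succeq\bO$, $\delta>0$, $\sigma>0$, $\mathrm{step}>1$ and $0<\gamma<1$.
\FOR{$k=0,1,\ldots$}
\FOR{the blocks $\bB$, $\bC$, $\bS$ in turn}
\STATE Put $\bg=\nabla J(\bx)$. Put $\bar x_i=\max(x_i,\sigma)$ if $i$ is in the block and $g_i<0$, and $\bar x_i=x_i$ otherwise.
\STATE For $\delta'=\delta,\ \delta\cdot\mathrm{step},\ \delta\cdot\mathrm{step}^2,\ldots$, form $\bx'$ by replacing the entries of the block with
\[x_i'=x_i-\frac{\bar x_i\,g_i}{\partial_iJ^+(\bar{\bx})+\delta'},\]
until $J(\bx')\le J(\bx)+\gamma\,\bg^T(\bx'-\bx)$. Then set $\bx\longleftarrow\bx'$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For any of the algorithms, a superscript $(k)$ marks a value after $k$ iterations, and $J^*=\lim J^{(k)}$. Let $E_R$ be the minimum of $\frac12\|\bA-\mathbf X\|^2$ over real matrices $\mathbf X$ of rank at most $R$. The following condition can be checked during a run:
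\begin{equation}
J^{(k)}<\tfrac14\min(\alpha,\beta)+E_{\min(P,Q)}\quad\text{for some }k. \label{cond}
\end{equation}
In all statements, $\omega>0$ is an exponent that depends only on the dimensions of the matrices. The constants in $O(\cdot)$ may depend on the data, the parameters and the starting point.

\begin{theorem}\label{aurthm}
Algorithm \ref{aur} is well defined, $J^{(k)}$ is nonincreasing, and exactly one of the following holds:
\begin{enumerate}
\item $\|\bS^{(k)}\|\to\infty$;
\item the whole sequence $(\bB^{(k)},\bS^{(k)},\bC^{(k)})$ converges to a stationary point of $J$ with error $O(k^{-\omega})$, and $J^{(k)}-J^*=O(k^{-1-\omega})$.
\end{enumerate}
Under condition \ref{cond} the second case holds.
\end{theorem}

If the initial level set is bounded and $\delta$ is large enough, the proof shows that the first trial is always accepted. The theorem then holds for the original test $\gamma=0$ as well.

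\section{A convergent multiplicative algorithm for BNMtF}\label{convergent}

Algorithm \ref{aur} needs inner iterations, and in the first case of theorem \ref{aurthm} we learn nothing about $\bB$ and $\bC$, from which the clusters are read. Algorithm \ref{mur} removes both defects. It is obtained from the MUR algorithm \cite[algorithm 2]{Mirzal} by dropping $\delta$, taking cube roots in the rules for $\bB$ and $\bC$, and adding the rescaling in step 2. Fractional exponents are a known way to make such rules monotone \cite{Yang,Lange}. The rescaling preserves $\bB\bS\bC$, does not increase the penalties, and costs $O(MP^2+NQ^2)$ operations. Its role is to keep the decrease of $J$ large enough when a column of $\bB$ or a row of $\bC$ is short.

\begin{algorithm}
\caption{The MUR algorithm with rescaling.}\label{mur}
\begin{algorithmic}
\STATE Choose positive $\bB$, $\bS$ and $\bC$. Each step updates all its entries simultaneously.
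\FOR{$k=0,1,\ldots$}
\STATE
\begin{align*}
1.\quad&s_{pq}\longleftarrow s_{pq}\frac{(\bB^T\bA\bC^T)_{pq}}{(\bB^T\bB\bS\bC\bC^T)_{pq}}\\
2.\quad&\lambda_p=\frac{\|\bb_p\|}{\|\bB^T\bb_p\|},\qquad\mu_q=\frac{\|\bc_q\|}{\|\bc_q\bC^T\|},\\
&\bb_p\longleftarrow\lambda_p\bb_p,\qquad\bc_q\longleftarrow\mu_q\bc_q,\qquad s_{pq}\longleftarrow s_{pq}/(\lambda_p\mu_q)\\
3.\quad&b_{mp}\longleftarrow b_{mp}\left[\frac{(\bA\bC^T\bS^T+\beta\bB)_{mp}}{(\bB\bS\bC\bC^T\bS^T+\beta\bB\bB^T\bB)_{mp}}\right]^{1/3}\\
4.\quad&c_{qn}\longleftarrow c_{qn}\left[\frac{(\bS^T\bB^T\bA+\alpha\bC)_{qn}}{(\bS^T\bB^T\bB\bS\bC+\alpha\bC\bC^T\bC)_{qn}}\right]^{1/3}
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

To describe the limit when $\bS$ is unbounded, we separate lengths from directions. For a positive point $\bx=(\bW,\by,\bz,\bU,\bV)$, with $\bu_p$ the columns of $\bU$ and $\bv_q$ the rows of $\bV$, define $\pi(\bx)=(\bB,\bS,\bC)$ by
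\[
\bb_p=\sqrt{y_p}\,\bu_p,\qquad\bc_q=\sqrt{z_q}\,\bv_q,\qquad s_{pq}=w_{pq}/\sqrt{y_pz_q}.
\]
Then $J(\pi(\bx))$ equals the polynomial
\begin{align}
F(\bx)=\frac12\|\bA-\bU\bW\bV\|^2
&+\frac\alpha4\Big(\sum_{q,r}z_qz_r(\bv_q\bv_r^T)^2-2\sum_qz_q\|\bv_q\|^2+Q\Big)\nonumber\\
&+\frac\beta4\Big(\sum_{p,r}y_py_r(\bu_p^T\bu_r)^2-2\sum_py_p\|\bu_p\|^2+P\Big). \label{F}
\end{align}
The \emph{extended problem} is to minimize $F$ over $\bx\succeq\bO$. Its minimum is always attained and equals $\inf J$ (section \ref{sweep}). A point with $w_{pq}>0$ and $y_pz_q=0$ represents an infinite entry of $\bS$.

The \emph{normalized iterate} $\bx^{(k)}$ is obtained from $(\bB^{(k)},\bS^{(k)},\bC^{(k)})$ by
\[
\bu_p=\frac{\bb_p}{\|\bb_p\|},\quad\bv_q=\frac{\bc_q}{\|\bc_q\|},\quad y_p=\|\bb_p\|^2,\quad z_q=\|\bc_q\|^2,\quad w_{pq}=\|\bZ_{pq}\|,
\]
where $\bZ_{pq}=s_{pq}\bb_p\bc_q$ are the rank-one terms of $\bB\bS\bC$. We call $p$ \emph{idle} if $\bb_p^{(k)}\to\bO$ and $\bZ_{pq}^{(k)}\to\bO$ for all $q$, and we define idle $q$ symmetrically. An idle index disappears from the factorization in the limit.

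\begin{theorem}\label{main}
For every $\bA\ne\bO$, all $\alpha,\beta>0$ and every positive starting point, algorithm \ref{mur} is well defined, $J^{(k)}$ is nonincreasing, and the following hold.
\begin{enumerate}
\item The sequences $\bB^{(k)}$, $\bC^{(k)}$ and $\bZ_{pq}^{(k)}$ converge to limits $\bB^*$, $\bC^*$ and $\bZ_{pq}^*$ with errors $O(k^{-\omega})$, and $J^{(k)}-J^*=O(k^{-1-\omega})$.
\item If the vectors $\bu_p$ and $\bv_q$ with idle indices are replaced by zero, then $\bx^{(k)}$ converges to a stationary point of the extended problem.
\item If $\bZ_{pq}^*\ne\bO$ for a pair with $\bb_p^*=\bO$ or $\bc_q^*=\bO$, then $s_{pq}^{(k)}\to\infty$. If there is no such pair, then $(\bB^*,\bS^*,\bC^*)$ is a stationary point of $J$ with value $J^*$. Here $s_{pq}^*=0$ if $p$ or $q$ is idle, and $s_{pq}^*=\lim s_{pq}^{(k)}$ otherwise.
\item If $\bB^*$ has no zero column and $\bC^*$ has no zero row, then the whole sequence $(\bB^{(k)},\bS^{(k)},\bC^{(k)})$ converges to a stationary point of $J$ with error $O(k^{-\omega})$. This is the case under condition \ref{cond}.
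\end{enumerate}
\end{theorem}

By theorem \ref{counter}, the first alternative in part 3 occurs for every start in $\Omega$. Parts 1 and 2 still apply there. The exponent $\omega$ is explicit but very small, as it covers the most degenerate limits. At a nondegenerate limit the convergence is linear (section \ref{linear}).

\section{The standard NMF algorithm}\label{standard}

The Lee--Seung rules for problem \ref{nmf} are
\begin{equation}
b_{mr}\longleftarrow b_{mr}\frac{(\bA\bC^T)_{mr}}{(\bB\bC\bC^T)_{mr}},\qquad\text{then}\qquad
c_{rn}\longleftarrow c_{rn}\frac{(\bB^T\bA)_{rn}}{(\bB^T\bB\bC)_{rn}}. \label{ls}
\end{equation}
They commute with the scalings $(\bb_r,\bc_r)\mapsto(t_r\bb_r,\bc_r/t_r)$, $t_r>0$, which also preserve the objective and stationarity. A pair is \emph{balanced} by applying the scaling that makes $\|\bb_r\|=\|\bc_r\|$ for all $r$. Balancing can be done on output only, so it does not modify the iteration.

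\begin{theorem}\label{lsthm}
Let $\bA$ have no zero row or column, and run the rules in eq.~\ref{ls} from any positive pair.
\begin{enumerate}
\item Each term $\bb_r^{(k)}\bc_r^{(k)}$ converges with error $O(k^{-\omega})$, and the objective converges with error $O(k^{-1-\omega})$.
\item The whole sequence of balanced iterates converges to a stationary point of problem \ref{nmf}.
\item If the $r$-th term has a nonzero limit, then $\bb_r^{(k)}$ and $\bc_r^{(k)}$ converge without balancing. If this holds for all $r$, then $(\bB^{(k)},\bC^{(k)})$ itself converges to a stationary point. This is the case whenever the objective falls below $E_{R-1}$.
\end{enumerate}
\end{theorem}

The assumption on $\bA$ only serves to keep the iterates positive, so that the rules are defined.

\section{Conclusions}

The penalized BNMtF problem can have level sets with no stationary point, so a convergence theorem for a descent method must allow the middle factor to diverge. For the AUR algorithm with a sufficient decrease test, this is the only obstacle to convergence of the whole sequence. For algorithm \ref{mur}, the outer factors and the approximation converge in every case. The same analysis gives convergence of the Lee--Seung rules up to scaling.

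We have not determined whether the entries of $\bS^{(k)}$ with an idle index converge, nor whether the unbalanced Lee--Seung factors of a vanishing term converge. Neither affects the limiting approximation. The results are theoretical, and we make no claim about clustering quality.

\begin{thebibliography}{99}
\bibitem{Absil} Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531--547 (2005)
\bibitem{Ahookhosh1} Ahookhosh, M., Hien, L.T.K., Gillis, N., Patrinos, P.: Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization. Comput. Optim. Appl. 79, 681--715 (2021)
\bibitem{Ahookhosh2} Ahookhosh, M., Hien, L.T.K., Gillis, N., Patrinos, P.: A block inertial Bregman proximal algorithm for nonsmooth nonconvex problems with application to symmetric nonnegative matrix tri-factorization. arXiv:2003.03963
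\bibitem{Attouch} Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5--16 (2009)
\bibitem{Bhaya} Bhaya, A., Mirandola, H., Mayrink Verdun, C.: Geodesic methods for constraint-preserving optimization via parametrization-induced geometry. arXiv:2612.13456
\bibitem{Bolte} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459--494 (2014)
\bibitem{Chen} Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536
\bibitem{DK} D'Acunto, D., Kurdyka, K.: Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials. Ann. Polon. Math. 87, 51--61 (2005)
\bibitem{Ding} Ding, C., Li, T., Peng, W., Park, H.: Orthogonal nonnegative matrix t-factorizations for clustering. In: Proc. 12th ACM SIGKDD, 126--135 (2006)
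\bibitem{Finesso} Finesso, L., Spreij, P.: Nonnegative matrix factorization and I-divergence alternating minimization. Linear Algebra Appl. 416, 270--287 (2006)
\bibitem{Hood} Hood, J., Schein, A.: Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759
\bibitem{Lange} Lange, K., Zhou, H.: MM algorithms for geometric and signomial programming. Math. Program. 143, 339--356 (2014)
\bibitem{Lee} Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. In: Adv. Neural Inf. Process. Syst. 13, 556--562 (2001)
\bibitem{Leplat} Leplat, V.: Joint majorization-minimization for nonnegative CP and Tucker decompositions under $\beta$-divergences: unfolding-free updates. arXiv:2602.14683
\bibitem{Lin} Lin, C.-J.: On the convergence of multiplicative update algorithms for nonnegative matrix factorization. IEEE Trans. Neural Netw. 18, 1589--1596 (2007)
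\bibitem{Marmin} Marmin, A., de Morais Goulart, J.H., F\'evotte, C.: Majorization-minimization for sparse nonnegative matrix factorization with the $\beta$-divergence. arXiv:2207.06316
\bibitem{Mirzal} Mirzal, A.: A convergent algorithm for bi-orthogonal nonnegative matrix tri-factorization. arXiv:1710.11478
\bibitem{Hibi} Takahashi, N., Hibi, R.: Global convergence of modified multiplicative updates for nonnegative matrix factorization. Comput. Optim. Appl. 57, 417--440 (2014)
\bibitem{Takahashi} Takahashi, N., Katayama, J., Seki, M., Takeuchi, J.: A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. Comput. Optim. Appl. 71, 221--250 (2018)
\bibitem{Yang} Yang, Z., Oja, E.: Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization. IEEE Trans. Neural Netw. 22, 1878--1891 (2011)
\bibitem{Zhao} Zhao, R., Tan, V.Y.F.: A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. arXiv:1609.00951
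\end{thebibliography}

\appendix

\section{Convergence analysis}

Let $\Delta_k$ be the decrease of the objective from iterate $k$ to iterate $k+1$, and for $\bx\succeq\bO$ put
\[
\Psi_f(\bx)=\sum_ix_i\big(\partial_if(\bx)\big)^2.
\]
Theorem \ref{main} will follow from three facts:
\begin{enumerate}
\item $\Psi_F(\bx^{(k)})=O(\Delta_k)$, which makes $\sum_k\sqrt{\Delta_k}$ finite;
\item the rank-one terms and the squared entries of $\bB$ and $\bC$ move by $O(\sqrt{\Delta_k})$;
\item a limit of positive multiplicative iterates satisfies the KKT conditions.
\end{enumerate}
We first prepare the tools, then prove theorem \ref{main}, and then the other theorems.

\subsection{Nonincreasing property of a block update}

The auxiliary function below is the usual one built from the arithmetic--geometric mean inequality \cite{Lee,Yang,Lange}. We need the size of the decrease that it guarantees.

\begin{theorem}\label{block}
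Let $f=\mathrm{const}+f^+-f^-$, where $f^\pm$ are polynomials with nonnegative coefficients, $f^-$ is convex, and $\deg f^+\le d$ with $d\in\{2,4\}$. Let $\bx$ be positive, and suppose that the numbers $g_i^\pm=\partial_if^\pm(\bx)$ lie in $(0,L]$. Put
\begin{equation}
x_i'=x_i\,(g_i^-/g_i^+)^{1/(d-1)} \label{rule}
\end{equation}
and $\Delta=f(\bx)-f(\bx')$. Then $\Delta\ge0$, and
\begin{align}
\sum_i\frac{g_i^+}{x_i}(x_i'-x_i)^2&\le4\Delta, \label{ba}\\
\Psi_f(\bx)&\le12L\Delta, \label{bb}\\
\sum_i\frac{g_i^+}{x_i^3}(x_i'^2-x_i^2)^2&\le4\Delta\qquad\text{if }d=4. \label{bc}
\end{align}
\end{theorem}
\begin{proof}
Let $t_i=x_i'/x_i$. For exponents $a_i\ge0$ with $\sum a_i\le d$, the weighted arithmetic--geometric mean inequality gives $\prod t_i^{a_i}\le1+\sum a_i(t_i^d-1)/d$. We apply this to each monomial of $f^+$, and use the convexity of $f^-$:
\[
f^+(\bx')-f^+(\bx)\le\sum_ix_ig_i^+\frac{t_i^d-1}{d},\qquad
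f^-(\bx')-f^-(\bx)\ge\sum_ix_ig_i^-(t_i-1).
\]
Since $g_i^-=g_i^+t_i^{d-1}$, we obtain
\[
d\,\Delta\ge\sum_ix_ig_i^+\big((d-1)t_i^d-dt_i^{d-1}+1\big)=\sum_ix_ig_i^+(t_i-1)^2h_d(t_i),
\]
with $h_2=1$ and $h_4(t)=1+2t+3t^2$. Now $h_d\ge1$ gives eq.~\ref{ba}, and $h_4(t)\ge(1+t)^2$ gives eq.~\ref{bc}.

For $d=2$ we have $(g_i^+-g_i^-)^2\le Lg_i^+(t_i-1)^2$. For $d=4$ we have $g_i^+(1+t_i+t_i^2)\le3\max(g_i^+,g_i^-)\le3L$, so
\[
(g_i^+-g_i^-)^2=(g_i^+)^2(t_i-1)^2(1+t_i+t_i^2)^2\le3Lg_i^+(t_i-1)^2h_4(t_i).
\]
Multiplying by $x_i$ and summing gives eq.~\ref{bb}. \qed
\end{proof}

No positive lower bound on $x_i$ or on the denominators $g_i^+$ enters these estimates.

\subsection{Summability of $\sqrt{\Delta_k}$}

We use the {\L}ojasiewicz gradient inequality with the exponent of D'Acunto and Kurdyka \cite{DK}. If $\phi$ is a real polynomial of degree $D\ge2$ in $n$ variables, then each point $\mathbf a$ has a neighbourhood on which, for some $c>0$,
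\begin{equation}
\|\nabla\phi\|\ge c\,|\phi-\phi(\mathbf a)|^\theta,\qquad\theta=1-\frac1{D(3D-3)^{n-1}}. \label{loj}
\end{equation}
We apply it after squaring the variables. This substitution is well known (see \cite{Bhaya} and its references), and it yields a scaled inequality of the kind used in \cite{Chen}. The summation argument follows \cite{Absil,Attouch}.

\begin{theorem}\label{sum}
Let $f$ be a polynomial of degree at least $2$ in $n$ variables. Take $\theta$ from eq.~\ref{loj} with $D=2\deg f$, and put $\nu=(1-\theta)/(2\theta-1)>0$. Let $\bx^{(k)}\succeq\bO$ be points such that $e_k=f(\bx^{(k)})-f^*$ is nonincreasing and tends to zero, and put $\Delta_k=e_k-e_{k+1}$. Let $\mathcal K\subset\RR^n_+$ be compact, and suppose that $\Psi_f(\bx^{(k)})=O(\Delta_k)$ for those $k$ with $\bx^{(k)}\in\mathcal K$. Then there is a constant $K$ such that
\begin{equation}
\sqrt{\Delta_k}\le K\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big) \label{tele}
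\end{equation}
for all large $k$ with $\bx^{(k)}\in\mathcal K$. If $\bx^{(k)}\in\mathcal K$ for all large $k$, then
\begin{equation}
e_k=O(k^{-1-2\nu}),\qquad\sum_{j\ge k}\sqrt{\Delta_j}=O(k^{-\nu}). \label{rates}
\end{equation}
\end{theorem}
\begin{proof}
Let $\phi(\boldsymbol\zeta)=f(\boldsymbol\zeta\odot\boldsymbol\zeta)$. With entrywise square roots, $\|\nabla\phi(\sqrt{\bx})\|^2=4\Psi_f(\bx)$. Cover the compact set $\sqrt{\mathcal K}\cap\{\phi=f^*\}$ by finitely many open neighbourhoods of its points on which eq.~\ref{loj} holds. On the rest of $\sqrt{\mathcal K}$, the function $|\phi-f^*|$ has a positive lower bound. Hence there is $c>0$ such that $\Delta_k\ge c\,e_k^{2\theta}$ for all large $k$ with $\bx^{(k)}\in\mathcal K$.

If some $e_k$ is zero, the claims are trivial. Otherwise concavity gives
\[
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}\Delta_k\ge(1-\theta)\sqrt{c\,\Delta_k},
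\]
which is eq.~\ref{tele}. For the same $k$, convexity gives
\[
e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}\Delta_k\ge(2\theta-1)c.
\]
If this holds for all large $k$, then $e_k=O(k^{-1/(2\theta-1)})=O(k^{-1-2\nu})$. Summing eq.~\ref{tele} bounds the tail in eq.~\ref{rates} by $Ke_k^{1-\theta}=O(k^{-\nu})$. \qed
\end{proof}

In theorems \ref{aurthm}--\ref{lsthm} we take $\omega=\nu/2$, with $\nu$ computed for the polynomial in question.

\subsection{Nonincreasing property and step lengths of algorithm \ref{mur}}\label{sweep}

At a positive point with $F\le J^{(0)}$, nonnegativity and eq.~\ref{J} give
\begin{equation}
\begin{gathered}
w_{pq}\|\bu_p\|\|\bv_q\|\le\|\bU\bW\bV\|\le\|\bA\|+\sqrt{2J^{(0)}},\\
\beta\big(y_p\|\bu_p\|^2-1\big)^2\le4J^{(0)},\qquad\alpha\big(z_q\|\bv_q\|^2-1\big)^2\le4J^{(0)}.
\end{gathered}\label{bounded}
\end{equation}
So those points of this level set at which all $\bu_p$ and $\bv_q$ are unit vectors form a bounded set. Positive points are dense and $\pi$ maps them onto the positive triples, so $\inf F=\inf J$. A normalized minimizing sequence is bounded by eq.~\ref{bounded}, so $F$ attains this value.

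Put $F^\pm=J^\pm\circ\pi$. These are polynomials with nonnegative coefficients. All their partial derivatives are positive at positive points, because $\bA\ne\bO$ and $\alpha,\beta>0$. We divide the variables into the three blocks $\bxi=(\bW,\by,\bz)$, $\bU$ and $\bV$. In $\bxi$, the polynomial $F^+$ has degree $2$ and $F^-$ is linear. In each of $\bU$ and $\bV$, the polynomial $F^+$ has degree $4$ and $F^-$ is convex. Applying rule \ref{rule} to the blocks in turn, with $d=2,4,4$, gives
\begin{equation}
\bx^{(k)}=(\bxi,\bU,\bV)\to(\bxi',\bU,\bV)\to(\bxi',\bU',\bV)\to(\bxi',\bU',\bV'). \label{chain}
\end{equation}

The image of this chain under $\pi$ is one iteration of algorithm \ref{mur}. Indeed, the derivatives of $F^\pm$ in $w_{pq}$, $u_{mp}$ and $v_{qn}$ are those of $J^\pm$ in $s_{pq}$, $b_{mp}$ and $c_{qn}$, multiplied by
\begin{equation}
1/\sqrt{y_pz_q},\qquad\sqrt{y_p},\qquad\sqrt{z_q} \label{factors}
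\end{equation}
respectively, so the ratios agree. Moreover
\[
\frac{\partial F^-/\partial y_p}{\partial F^+/\partial y_p}=\frac{\|\bu_p\|^2}{\sum_ry_r(\bu_p^T\bu_r)^2}=\lambda_p^2,
\]
and the ratio for $z_q$ is $\mu_q^2$. Thus the first arrow is steps 1 and 2, and the other arrows are steps 3 and 4. By theorem \ref{block}, the iterates stay positive and each arrow lowers $F$ by an amount between $0$ and $\Delta_k$.

With $\rho_p=\|\bu_p'\|$ and $\tau_q=\|\bv_q'\|$, the components of $\bx^{(k+1)}$ are
\begin{equation}
\rho_p\tau_qw_{pq}',\qquad\rho_p^2y_p',\qquad\tau_q^2z_q',\qquad\bu_p'/\rho_p,\qquad\bv_q'/\tau_q. \label{renorm}
\end{equation}
The first two points of the chain are bounded uniformly in $k$, by eq.~\ref{bounded}. We have no such bound for $\bU'$, and we do not know that $\bU'-\bU$ is small. The next proof needs neither, because the last update depends on $\bU'$ only through $\bU'\bW'$.

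\begin{theorem}\label{steps}
Let $g_i^\pm$ be the derivatives used to update coordinate $i$ in eq.~\ref{chain}. For all indices, each of the following is $O(\sqrt{\Delta_k})$:
\begin{gather}
\|\bxi'-\bxi\|,\qquad(w_{pq}'+y_p')\|\bu_p'-\bu_p\|,\qquad(\rho_pw_{pq}'+z_q')\|\bv_q'-\bv_q\|, \label{s1}\\
\big\|\bZ_{pq}^{(k+1)}-\bZ_{pq}^{(k)}\big\|,\quad\big|(b_{mp}^{(k+1)})^2-(b_{mp}^{(k)})^2\big|,\quad\big|(c_{qn}^{(k+1)})^2-(c_{qn}^{(k)})^2\big|, \label{s2}\\
\big|g_i^\pm-\partial_iF^\pm(\bx^{(k)})\big|. \label{s3}
\end{gather}
Moreover, $\Psi_F(\bx^{(k)})=O(\Delta_k)$.
\end{theorem}
\begin{proof}
We have
\begin{align*}
\partial F^+/\partial w_{pq}&=\bu_p^T\bU\bW\bV\bv_q^T,\qquad\quad\partial F^+/\partial y_p=\tfrac\beta2\textstyle\sum_ry_r(\bu_p^T\bu_r)^2,\\
\partial F^+/\partial u_{mp}&=(\bU\bW\bV\bV^T\bW^T)_{mp}+\beta y_p\textstyle\sum_ry_r(\bu_p^T\bu_r)u_{mr},
\end{align*}
and symmetric formulas for $z_q$ and $v_{qn}$. Evaluate each at the point of the chain where it is used. Dropping nonnegative terms and using $\|\bu_p\|=\|\bv_q\|=1$, we get the following lower bounds, valid for all $p$ and $q$:
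\[
\begin{array}{c|ccccc}
x_i&w_{pq}&y_p&z_q&u_{mp}&v_{qn}\\\hline
g_i^+/x_i\ge{}&\;1\;&\;\beta/2\;&\;\alpha/2\;&\;w_{pq}'^2+\beta y_p'^2\;&\;\rho_p^2w_{pq}'^2+\alpha z_q'^2
\end{array}
\]
With eq.~\ref{ba}, these give the bounds for eq.~\ref{s1}.

Next, $\bZ_{pq}^{(k+1)}=w_{pq}'\bu_p'\bv_q'$, so
\[
\big\|\bZ_{pq}^{(k+1)}-\bZ_{pq}^{(k)}\big\|\le|w_{pq}'-w_{pq}|+w_{pq}'\|\bu_p'-\bu_p\|+\rho_pw_{pq}'\|\bv_q'-\bv_q\|=O(\sqrt{\Delta_k}).
\]
As $u_{mp}\le1$, this coordinate also has $g_i^+/x_i^3\ge\beta y_p'^2$. Hence eq.~\ref{bc} gives $y_p'|u_{mp}'^2-u_{mp}^2|=O(\sqrt{\Delta_k})$. The change in $b_{mp}^2$ is therefore
\[
|y_p'u_{mp}'^2-y_pu_{mp}^2|\le y_p'|u_{mp}'^2-u_{mp}^2|+|y_p'-y_p|=O(\sqrt{\Delta_k}).
\]
The same argument applies to $c_{qn}^2$. This settles eq.~\ref{s2}.

The quantity in eq.~\ref{s3} is zero for the block $\bxi$. For the block $\bU$ it is $O(\|\bxi'-\bxi\|)$, since polynomials are Lipschitz on bounded sets. For the block $\bV$, note that $\nabla_{\bV}F^\pm$ are polynomials in $(\bU\bW,\bz,\bV)$. By eq.~\ref{s1},
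\[
\|\bU'\bW'-\bU\bW\|\le\sum_{p,q}\big(w_{pq}'\|\bu_p'-\bu_p\|+|w_{pq}'-w_{pq}|\big)=O(\sqrt{\Delta_k}).
\]
So $(\bU'\bW',\bz',\bV)$ is bounded and lies within $O(\sqrt{\Delta_k})$ of $(\bU\bW,\bz,\bV)$. This settles eq.~\ref{s3}.

In particular all $g_i^\pm$ are bounded uniformly in $k$. Applying eq.~\ref{bb} to the three blocks gives $\sum_ix_i^{(k)}(g_i^+-g_i^-)^2=O(\Delta_k)$. By eq.~\ref{s3} and the boundedness of $\bx^{(k)}$, this implies $\Psi_F(\bx^{(k)})=O(\Delta_k)$. \qed
\end{proof}

\subsection{The limit of algorithm \ref{mur}}

The following observation is the standard way to obtain the KKT conditions once convergence is known; see \cite{Finesso,Lin}.

\begin{theorem}\label{ratio}
Let positive numbers $a_k$, $g_k^+$, $g_k^-$ have finite limits $a$, $g^+$, $g^-$, and suppose that $a_{k+1}=(1+o(1))(g_k^-/g_k^+)^\epsilon a_k$ for a fixed $\epsilon>0$. Then $g^+-g^-\ge0$ and $a(g^+-g^-)=0$.
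\end{theorem}
\begin{proof}
If $g^->g^+$, then $\liminf a_{k+1}/a_k>1$, also when $g^+=0$. This forces $a_k\to\infty$, which is impossible. If $g^-<g^+$, then $\limsup a_{k+1}/a_k<1$, so $a=0$. \qed
\end{proof}

\begin{proof}[of theorem \ref{main}]
\emph{Part 1.} The normalized iterates are bounded and $\Psi_F(\bx^{(k)})=O(\Delta_k)$, so eq.~\ref{rates} holds. By eq.~\ref{s2}, the matrices $\bZ_{pq}^{(k)}$ and the squared entries of $\bB^{(k)}$ and $\bC^{(k)}$ converge with error $O(k^{-\nu})$. Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, the entries themselves converge with error $O(k^{-\nu/2})$.

\emph{Part 2.} By part 1, $\bxi^{(k)}$ has a limit $\bxi^*$. By eq.~\ref{s1}, $\bxi'$ has the same limit. Suppose that $p$ is not idle, so that $y_p^*>0$ or some $w_{pq}^*>0$. Let $\mathbf 1$ be the all-ones vector. The vector $\bu_p^{(k)}$ is the normalization of both $\bb_p^{(k)}$ and $\bZ_{pq}^{(k)}\mathbf 1$, and one of these has a nonzero limit. Hence $\bu_p^{(k)}$ converges. Also $\bu_p'-\bu_p\to\bO$ by eq.~\ref{s1}, so $\rho_p\to1$.

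If $q$ is not idle, then $\bv_q^{(k)}$ converges for the same reason. Either $z_q^*>0$, or some $w_{pq}^*>0$, in which case $p$ is not idle and $\rho_pw_{pq}'\to w_{pq}^*$. In both cases eq.~\ref{s1} gives $\tau_q\to1$.

Let $\bx^*$ consist of these limits, with $\bu_p^*=\bO$ and $\bv_q^*=\bO$ for idle indices. Call a coordinate idle if it carries an idle index. All idle coordinates of $\bx^*$ are zero. By eq.~\ref{F}, the monomials of $F^\pm$ have the following property:
\begin{quote}
A monomial contains an entry of $\bu_p$ if and only if it contains $y_p$ or an entry of the $p$-th row of $\bW$. The same holds for $\bv_q$, $z_q$ and the $q$-th column of $\bW$.
\end{quote}
So a monomial that contains one idle coordinate contains a second, different one. Hence $\partial_iF(\bx^*)=0$ for idle $i$, and eq.~\ref{kkt} holds in these coordinates.

Now let $i$ be a coordinate that is not idle. If a monomial of $\partial_iF^\pm$ contains an entry of an idle $\bu_p$ or $\bv_q$, then it also contains an idle coordinate of $\bxi$. It therefore tends to zero along the bounded sequence $\bx^{(k)}$, and it vanishes at $\bx^*$. The other monomials involve only coordinates that converge to their values in $\bx^*$. Thus $\partial_iF^\pm(\bx^{(k)})\to\partial_iF^\pm(\bx^*)$, and by eq.~\ref{s3} the numbers $g_i^\pm$ have the same limits. By eq.~\ref{renorm},
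\[
x_i^{(k+1)}=(1+o(1))\,(g_i^-/g_i^+)^{1/(d-1)}\,x_i^{(k)}.
\]
Theorem \ref{ratio} gives eq.~\ref{kkt} in coordinate $i$.

\emph{Part 3.} The first assertion follows from
\begin{equation}
s_{pq}^{(k)}=\|\bZ_{pq}^{(k)}\|\big/\big(\|\bb_p^{(k)}\|\|\bc_q^{(k)}\|\big). \label{sform}
\end{equation}
Suppose that there is no pair of the stated kind. Then $p$ is idle exactly when $\bb_p^*=\bO$, and $q$ is idle exactly when $\bc_q^*=\bO$. So $\bS^*$ is well defined by eq.~\ref{sform}, and $s_{pq}^*\bb_p^*\bc_q^*=\bZ_{pq}^*$ for all pairs. Hence $J(\bB^*,\bS^*,\bC^*)=J^*$.

For idle $p$, both $\bb_p^*$ and the $p$-th row of $\bS^*$ vanish, so the derivatives of $J$ in these variables vanish. The same holds for idle $q$. Idle indices contribute nothing to the remaining derivatives of $J$ and $F$, which therefore differ only by the positive factors in eq.~\ref{factors}. Stationarity follows from part 2.

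\emph{Part 4.} The first assertion follows from parts 1 and 3 and eq.~\ref{sform}. For the second, $\bB\bS\bC$ has rank at most $\min(P,Q)$, so for all $p$ and $q$
\begin{equation}
J\ge E_{\min(P,Q)}+\tfrac\alpha4(\|\bc_q\|^2-1)^2+\tfrac\beta4(\|\bb_p\|^2-1)^2. \label{away}
\end{equation}
Under condition \ref{cond}, this keeps $\|\bb_p^{(k)}\|$ and $\|\bc_q^{(k)}\|$ away from zero for all large $k$. \qed
\end{proof}

\subsection{The limit of algorithm \ref{aur}}

\begin{proof}[of theorem \ref{aurthm}]
In this proof $\bx=(\bB,\bS,\bC)$. Consider the update of one block, and write $x_i'-x_i=-m_ig_i$ with $m_i=\bar x_i/(\partial_iJ^+(\bar{\bx})+\delta')$. Sums are over the block. If $g_i>0$, then $\bar x_i=x_i$ and $g_i\le\partial_iJ^+(\bx)\le\partial_iJ^+(\bar{\bx})$. So every trial point is nonnegative.

Let $\bx$ range over a bounded set. Then $m_i\le K_1/\delta'$ for a constant $K_1$. The points $\bx$ and all trial points lie in a ball, on which $\nabla J$ has a Lipschitz constant $L$. Hence
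\[
\|\bx'-\bx\|^2\le\frac{K_1}{\delta'}\sum m_ig_i^2,\qquad
J(\bx')\le J(\bx)-\Big(1-\frac{LK_1}{2\delta'}\Big)\sum m_ig_i^2.
\]
The test is passed as soon as $\delta'\ge LK_1/(2-2\gamma)$. So the accepted $\delta'$ is bounded above on the set, and $m_i\ge c\,\bar x_i$ for some $c>0$. The accepted step lowers $J$ by at least $\gamma\sum m_ig_i^2$, and therefore
\[
\|\bx'-\bx\|^2+\sum\bar x_ig_i^2=O\big(J(\bx)-J(\bx')\big).
\]
Note that $\bar x_ig_i^2$ is at least $x_ig_i^2$ and at least $\sigma\min(g_i,0)^2$.

Apply this to the three blocks in turn. If $\bx^{(k)}$ lies in a fixed bounded set, then the intermediate points are bounded and lie within $O(\sqrt{\Delta_k})$ of $\bx^{(k)}$. The gradients at these points differ from $\nabla J(\bx^{(k)})$ by $O(\sqrt{\Delta_k})$. For such $k$ we conclude that
\begin{equation}
\|\bx^{(k+1)}-\bx^{(k)}\|^2+\Psi_J(\bx^{(k)})+\big\|\min\big(\nabla J(\bx^{(k)}),\bO\big)\big\|^2=O(\Delta_k). \label{aurest}
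\end{equation}

Suppose that $\|\bS^{(k)}\|$ does not tend to infinity. Since $\bB^{(k)}$ and $\bC^{(k)}$ are bounded, there is a limit point $\bx^*$. It is stationary by eq.~\ref{aurest}, because $\Delta_k\to0$. Let $\mathcal K$ be the set of nonnegative points within distance $1$ of $\bx^*$, and let $e_k=J^{(k)}-J^*$. By eqs.~\ref{tele} and \ref{aurest}, there is a constant $K_2$ such that
\[
\|\bx^{(k+1)}-\bx^{(k)}\|\le K_2\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big)
\]
for all large $k$ with $\bx^{(k)}\in\mathcal K$. Choose a large $l$ with $\|\bx^{(l)}-\bx^*\|+K_2e_l^{1-\theta}<1$. By induction and telescoping, $\bx^{(k)}\in\mathcal K$ for all $k\ge l$. Now eqs.~\ref{rates} and \ref{aurest} give convergence to $\bx^*$ at the stated rates.

Finally, $s_{pq}\|\bb_p\|\|\bc_q\|\le\|\bB\bS\bC\|$ is bounded along the iteration. Under condition \ref{cond}, eq.~\ref{away} then shows that $\bS^{(k)}$ is bounded. \qed
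\end{proof}

\subsection{Linear convergence}\label{linear}

\begin{theorem}
Suppose that algorithm \ref{aur} or \ref{mur} converges to a point at which $\bB$ has no zero column and $\bC$ has no zero row. Suppose that at this point $\partial_iJ>0$ in every zero coordinate, and that the Hessian of $J$ in the positive coordinates is nonsingular. Then the distance to the limit is $O(\varrho^k)$ for some $\varrho<1$.
\end{theorem}
\begin{proof}
The Hessian of $\phi(\boldsymbol\zeta)=J(\boldsymbol\zeta\odot\boldsymbol\zeta)$ is
\[
4\,\mathrm{diag}(\boldsymbol\zeta)\,\nabla^2J\,\mathrm{diag}(\boldsymbol\zeta)+2\,\mathrm{diag}(\nabla J).
\]
At the square root of the limit, $\nabla\phi=\bO$, and this matrix is block diagonal and nonsingular. So $|\phi-J^*|=O(\|\nabla\phi\|^2)$ nearby, that is, $e_k=J^{(k)}-J^*=O(\Psi_J)$ along the iterates.

Also $\Psi_J=O(\Delta_k)$ along the iterates. For algorithm \ref{aur} this is eq.~\ref{aurest}. For algorithm \ref{mur} it follows from theorem \ref{steps}, since the factors in eq.~\ref{factors} have positive finite limits. Thus $e_k-e_{k+1}\ge c\,e_k$ for some $c>0$ and all large $k$. So $e_k$ and $\sum_{j\ge k}\sqrt{\Delta_j}$ decay geometrically. The claim follows from eq.~\ref{aurest}, or from eqs.~\ref{s2} and \ref{sform}. \qed
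\end{proof}

\subsection{The limit of the Lee--Seung rules}

\begin{proof}[of theorem \ref{lsthm}]
Let $f$ be the objective in eq.~\ref{nmf}, with $f^+=\frac12\|\bB\bC\|^2$ and $f^-=\mathrm{tr}\,(\bA^T\bB\bC)$. The rules in eq.~\ref{ls} are rule \ref{rule} with $d=2$. Their numerators are positive because $\bA$ has no zero row or column.

Scale the $k$-th iterate to a pair $(\bU,\bV)$ in which every row $\bv_r$ is a unit vector. One iteration from this pair gives $(\bU',\bV)$ and then $(\bU',\bV')$, which is the same scaling of iterate $k+1$. Since $\|\bu_r\|\le\|\bU\bV\|$ and $\|\bu_r'\|\le\|\bU'\bV\|$, and $f$ does not increase, both $(\bU,\bV)$ and $(\bU',\bV)$ are bounded uniformly in $k$.

The quotient $g_i^+/x_i$ is at least $1$ for $u_{mr}$, and at least $\|\bu_r'\|^2$ for $v_{rn}$. So eq.~\ref{ba} gives
\begin{equation}
\|\bU'-\bU\|=O(\sqrt{\Delta_k}),\qquad\|\bu_r'\|\,\|\bv_r'-\bv_r\|=O(\sqrt{\Delta_k}). \label{lsest}
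\end{equation}
The gradients at $(\bU,\bV)$ and $(\bU',\bV)$ therefore differ by $O(\sqrt{\Delta_k})$, and eq.~\ref{bb} for the two blocks gives $\Psi_f(\bU,\bV)=O(\Delta_k)$. Hence eq.~\ref{rates} holds. By eq.~\ref{lsest}, the term $\bZ_r^{(k)}=\bb_r^{(k)}\bc_r^{(k)}=\bu_r\bv_r$ moves by $O(\sqrt{\Delta_k})$ in one iteration. This proves part 1.

Suppose that its limit $\bZ_r^*$ is nonzero. The directions of $\bb_r^{(k)}$ and $\bc_r^{(k)}$ are those of $\bZ_r^{(k)}\mathbf 1$ and $\mathbf 1^T\bZ_r^{(k)}$, so they converge. Also $\|\bu_r'\|\to\|\bZ_r^*\|>0$, and eq.~\ref{lsest} gives
\[
\|\bc_r^{(k+1)}\|\big/\|\bc_r^{(k)}\|=\|\bv_r'\|=1+O(\sqrt{\Delta_k}).
\]
As $\sum\sqrt{\Delta_k}<\infty$, the norm $\|\bc_r^{(k)}\|$ has a positive finite limit. Hence $\bc_r^{(k)}$ and $\bb_r^{(k)}$ converge to nonzero vectors $\bc_r^*$ and $\bb_r^*$.

For the indices with $\bZ_r^*=\bO$, put $\bb_r^*=\bO$ and $\bc_r^*=\bO$. Both $\bB^{(k)}\bC^{(k)}=\bU\bV$ and $\bB^{(k+1)}\bC^{(k)}=\bU'\bV$ tend to $\bB^*\bC^*$. If $\bZ_r^*\ne\bO$, the numerators and denominators in eq.~\ref{ls} with index $r$ therefore tend to their values at $(\bB^*,\bC^*)$. Theorem \ref{ratio} gives the KKT conditions in these coordinates. If $\bZ_r^*=\bO$, the derivatives of $f$ in $\bb_r$ and $\bc_r$ vanish at $(\bB^*,\bC^*)$. So this pair is stationary.

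The balanced factors of the $r$-th term have norm $\|\bZ_r^{(k)}\|^{1/2}$. They tend to zero if $\bZ_r^*=\bO$, and to a scaling of $(\bb_r^*,\bc_r^*)$ otherwise. This proves part 2. Finally, if some $\bZ_r^*$ is zero, then $\bB^*\bC^*$ has rank at most $R-1$, so the objective never falls below $E_{R-1}$. This completes part 3. \qed
\end{proof}

\subsection{A level set without stationary points}

It is known that the scaling freedom of NMF can destroy the minimizers when only one factor carries a norm penalty; see e.g.~\cite{Marmin}. The penalties in eq.~\ref{J} favour unit vectors, so here the collapse has to be forced by the angles between the columns.

\begin{proof}[of theorem \ref{counter}]
At a stationary point, the last condition in eq.~\ref{kkt} gives, for each $p$,
\[
0=\sum_mb_{mp}(\nabla_{\bB}J)_{mp}-\sum_qs_{pq}(\nabla_{\bS}J)_{pq}=\beta\Big(\sum_r(\bb_p^T\bb_r)^2-\|\bb_p\|^2\Big).
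\]
Suppose that no column of $\bB$ is zero, and put $\bu_p=\bb_p/\|\bb_p\|$, $y_p=\|\bb_p\|^2$ and $h_{pr}=(\bu_p^T\bu_r)^2$. Then these equations say that
\begin{equation}
\bH\by=\mathbf 1,\qquad\text{with }\by\text{ positive}. \label{Hy}
\end{equation}

Assume that no $\eta$ exists. Then there are stationary points $(\bB_j,\bS_j,\bC_j)$, for parameters $\kappa_j,\alpha_j,\beta_j$, such that $\bB_j\bS_j\bC_j/\kappa_j\to\bA_0$. As $\bA_0$ has rank $3$, the matrix $\bB_j$ has no zero column for large $j$. Write $\bB_j\bS_j\bC_j/\kappa_j=\bU_j\bY_j$, where $\bU_j$ holds the normalized columns of $\bB_j$ and $\bY_j\succeq\bO$. Each row of $\bY_j$ has norm at most $\|\bU_j\bY_j\|$. So along a subsequence $\bU_j\to\bU$ and $\bY_j\to\bY$, with $\bU\bY=\bA_0$.

The first three rows of this equation show that $\bY$ has a nonnegative inverse. A nonnegative matrix with a nonnegative inverse is a permutation matrix times a positive diagonal matrix. After relabelling, the columns of $\bU$ are therefore the normalized columns of $\bA_0$. The columns of $\bA_0$ have squared norms $18,18,9$ and pairwise inner products $8,10,10$. Hence
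\[
\bH_j\to\frac1{81}\begin{bmatrix}81&16&50\\16&81&50\\50&50&81\end{bmatrix},\qquad
(-1,-1,2)\,\bH_j\to\frac1{81}(3,3,62).
\]
For large $j$ this makes $(-1,-1,2)\bH_j\by_j$ positive. But by eq.~\ref{Hy} it equals $(-1,-1,2)\mathbf 1=0$. This contradiction proves that $\eta$ exists.

The value $J(\bA_0,\kappa\bI,\bI)=\frac\beta4\|\bA_0^T\bA_0-\bI\|^2$ does not depend on $\kappa$. For large $\kappa$ it is below $\kappa^2\eta^2/2$, and so are the values at nearby positive points. Thus $\Omega$ is nonempty. The closed set of feasible points with $J\le\kappa^2\eta^2/2$ contains no stationary point. It would contain any minimizer, and any limit point of a sequence as in the statement. Since minimizers are stationary, both remaining claims follow. \qed
\end{proof}

\end{document}
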